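# TWO-SIDED ISOTONIC INVERSE ESTIMATORS AND THE THRESHOLD FOR CUBE ROOT DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

A distribution function is to be estimated at a point from data with additive noise. The known noise density lives on $[0,\infty)$, jumps at zero and otherwise has modulus of continuity $O(\omega)$. For distribution functions on $[0,\infty)$ that are Lipschitz at the point, we show that the rate $n^{-1/3}$ is attainable for all such densities if and only if $\omega(\delta)=o(\delta\log^2(1/\delta))$. It is then attained by a new isotonic estimator, which has a Chernoff limit when the derivative at the point is positive. Among Hölder densities of order $\alpha<1$, the worst minimax rate is exactly $(\log n)^{-2/(1-\alpha)}$. For Lipschitz densities and left tails of order $\exp(-|x|^b)$, the cube root rate always holds if $b>1/2$, whereas for $b<1/2$ some noise density admits no polynomial rate.

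*AMS subject classifications.* Primary 62G05; secondary 62G20, 62E20, 45D05.

*Key words and phrases.* Cube root asymptotics, deconvolution, isotonic estimation, minimax risk, Volterra equation.

## 1. Introduction

When a quantity is recorded only after a random delay, or with an additive error, the precision with which its distribution can be recovered depends on the noise. The usual rule of thumb is that the strongest singularity of the noise density decides the matter. In particular, a jump should make the distribution function estimable at rate $n^{-1/3}$. In this paper we determine how far this rule is valid for positive noise.

To be specific, let $X_1,\dots,X_n$ have unknown distribution function $F$, let $Y_1,\dots,Y_n$ have a known density $k$ on $[0,\infty)$, called the kernel, and let all these variables be independent. Only the sums $Z_i=X_i+Y_i$ are observed. They have density
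$$g(z)=\int k(z-x)\,dF(x)=k*dF(z),$$
and the object of interest is $F(x_0)$.

Groeneboom and Wellner (1992) conjectured a cube root limit for the maximum likelihood estimator when $k$ is decreasing. Van Es, Jongbloed and van Zuijlen (1998), henceforth EJZ, obtained this limit for an estimator $\tilde F_n$ based on the solution $p$ of a Volterra equation:
$$n^{1/3}\left(\frac{k(0)^2}{4f(x_0)g(x_0)}\right)^{1/3}\big(\tilde F_n(x_0)-F(x_0)\big)\to_{\mathscr D}\zeta. \tag{1}$$
Here $f=F'$, and $\zeta$ is the minimizer of $W(t)+t^2$ for a standard two-sided Brownian motion $W$. They require $p$ to be Hölder continuous of order above $1/2$ and verify this for locally Lipschitz $k$. They also need $X$ to be bounded below. Hölder kernels are mentioned in their Remark 2, and unbounded support is left open in their Remark 3. Later work on decreasing kernels treats concave $F$ [Jongbloed and van der Meulen (2009)] and dependent data [Anevski (2026)].

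We find the limits of both hypotheses, which turn out to be governed by a single quantity. Suppose, for example, that $k(0)>0$, that $k$ has modulus of continuity $O(\delta\log^a(1/\delta))$ on $[0,\infty)$, and that the left tail of $F$ is of order $\exp(-|x|^b)$. If
$$a+1/b<2,$$
then (1) holds for the estimator introduced in Section 2. If $a+1/b>2$, there is such a kernel for which no estimator has any polynomial rate.

The estimator uses a solution of the integral equation that need not vanish on the negative half line. When $k/k(0)$ has Lipschitz constant $A$, the Volterra solution can grow like $\exp(AT)$ over a distance $T$. Section 3 shows that some two-sided solution grows only like $\exp(C\sqrt{AT})$. Section 4 derives (1) from this bound, and Section 5 proves the converse. There we also find the worst rate $(\log n)^{-2/(1-\alpha)}$ for Hölder kernels of order $\alpha<1$ and $X\ge0$, describe the effect of censoring the data, and extend the dichotomy to density estimation and to jumps in a derivative of $k$.

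Fourier methods give minimax rates under polynomial lower bounds on the characteristic function of the noise; see Fan (1991) and Dattner, Goldenshluger and Juditsky (2011). Zeros of a prescribed structure are allowed by Hall and Meister (2007) and by Belomestny and Goldenshluger (2021), who shift the inversion contour into a zero-free strip. Meister (2007) obtains logarithmic rates for compactly supported densities under very weak conditions on the noise. Our conditions concern $k$ itself and prescribe nothing about the zeros of its transform.

Two analytic ideas are borrowed. The square root in the exponent is the continuous counterpart of bounds for polynomials with bounded coefficients, due to Borwein and Erdélyi (1997) and Borwein, Erdélyi and Kós (1999). Such bounds were applied to trace reconstruction by Nazarov and Peres (2017) and De, O'Donnell and Servedio (2017). Dividing by a transform after averaging over circles is a classical way to construct fundamental solutions; see Hörmander (1983), Section 7.3.

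## 2. A two-sided isotonic inverse estimator

Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, and zero only at zero. Then
$$\Lambda(\delta)=\omega(\delta)/\delta$$
is nonincreasing. Let $\tau:[1,\infty)\to(0,\infty)$ be nondecreasing.

**CONDITION 1.** The function $k$ vanishes on $(-\infty,0)$, $\kappa:=k(0)>0$, and for some constant $C_k$ we have $|k(x)-k(y)|\le C_k\,\omega(|x-y|)$ for all $x,y\ge0$.

**CONDITION 2.** For all $u\ge1$, $P(X<x_0-\tau(u))\le e^{-u}$.

Write $\mathcal K(\omega)$ for the class of densities satisfying Condition 1. They are bounded. Write $\mathcal F(\tau)$ for the class of $F$ that satisfy Condition 2 and $|F(x)-F(x_0)|\le|x-x_0|$ for all $x$. The minimax risk is
$$R_n(k)=\inf_{S_n}\sup_{F\in\mathcal F(\tau)}E|S_n-F(x_0)|.$$
By the *half line case* we mean $x_0>0$ and $\tau\equiv x_0$, so that Condition 2 says $X\ge0$. This is the setting of EJZ. The decisive quantity is
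$$\rho=\limsup_{u\to\infty}\frac{\Lambda(e^{-u})\,\tau(u)}{u^2}. \tag{2}$$
In the example of the Introduction, the ratio is of order $u^{a+1/b-2}$.

Put $\mathbf 1=1_{[0,\infty)}$ and $\hat v(s)=\int e^{-sx}v(x)\,dx$. The letters $c$ and $C$ denote positive constants that may change from line to line. We consider the equation of EJZ on the whole line:
$$p*k(y)=\int_0^\infty p(y-x)k(x)\,dx=y\mathbf 1(y),\qquad y\in\mathbb R. \tag{3}$$
Suppose for the moment that $k=\kappa(\mathbf 1+\mathbf 1*l)$, with $l$ bounded and zero on $(-\infty,0)$. Let $q$ be locally bounded, decay exponentially at $-\infty$ and solve
$$q+l*q=-l\qquad\text{on }\mathbb R. \tag{4}$$
Then Fubini's theorem gives
$$k+q*k=\kappa\mathbf 1, \tag{5}$$
and so $p=\kappa^{-1}(\mathbf 1+\mathbf 1*q)$ solves (3). Only one solution of (4) vanishes on $(-\infty,0)$, but there may be much smaller ones that do not. For $l=-A\mathbf 1$, both $Ae^{Ay}1_{[0,\infty)}(y)$ and $-Ae^{Ay}1_{(-\infty,0)}(y)$ are solutions.

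Now let $k$ satisfy Condition 1, and fix a compact interval $I$ with $x_0$ in its interior. For $n\ge3$ put
$$A_n=\max\{1,\,C_k\Lambda(1/n)/\kappa\},\qquad T_n=1+|I|+\tau(\log n).$$
Let $k_n$ vanish on $(-\infty,0)$ and interpolate $k$ linearly between the points $j/n$, $j\ge0$. Then $k_n=\kappa(\mathbf 1+\mathbf 1*l_n)$, with
$$|l_n|\le A_n,\qquad \|k-k_n\|_\infty\le\kappa A_n/n. \tag{6}$$
Let $q_n$ be the solution of (4) for $l_n$ constructed in Theorem 1 below, with $A=A_n$, $L=(A_n/T_n)^{1/2}$ and $\gamma=0$. Define
$$\bar q_n=q_n1_{(-\infty,T_n]},\qquad p_n=\kappa^{-1}(\mathbf 1+\mathbf 1*\bar q_n),\qquad H_n(x)=\frac1n\sum_{i=1}^np_n(x-Z_i). \tag{7}$$
From now on, $\tilde F_n$ denotes the right derivative of the greatest convex minorant of $H_n$ on $I$. We call it the *two-sided isotonic inverse estimator*, since observations on both sides of $x$ contribute to $H_n(x)$.

## 3. The integral equation

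Formally, (4) asks us to divide by $1+\hat l$, which may have many zeros in the right half plane. The following lemma finds circles near the imaginary axis on which division is possible.

**LEMMA 1.** *Let $0<L\le A$ and $\lambda\in\mathbb R$. Suppose that $m$ is analytic in the disc $|s-2A-i\lambda|<2A$ and satisfies $|m(s)-1|\le A/\operatorname{Re}s$ there. Then, for some $r\in(0,L/2)$,*
$$|m(s)|>\exp(-222A/L)\qquad\text{whenever }|s-L-i\lambda|=r.$$

**PROOF.** We may take $\lambda=0$. In the disc, $|s|<4A$ and $|s|^2<4A\operatorname{Re}s$, so $|s^2m(s)|\le20A^2$. With $s=2A(1-z)$, the function
$$\Phi(z)=s^2m(s)/(20A^2)$$
is therefore analytic and bounded by $1$ in the unit disc. Moreover, $|\Phi(0)|\ge1/10$ and $|m(s)|\ge|\Phi(z)|$. Dividing out the Blaschke product of its zeros $a$ gives
$$-\log|\Phi(z)|=U(z)+\sum_a\Gamma(z,a),\qquad \Gamma(z,a)=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big),$$
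where $U\ge0$ is harmonic.

Put $\eta=L/(2A)$ and $z_0=1-\eta$, and let $|z-z_0|=t<\eta/2$. Then $\eta/2<1-|z|<3\eta/2$, and Harnack's inequality gives $U(z)\le4U(0)/\eta$. For a zero $a$, write $d=1-|a|$. We have $d\le\Gamma(0,a)$ and
$$\Gamma(z,a)\le\tfrac12\log(1+6\eta d/|z-a|^2).$$
If $d\le\eta/4$, then $|z-a|\ge\eta/4$, and hence $\Gamma(z,a)\le48d/\eta$. If $d>\eta/4$, we use $\frac12\log(1+x^2)\le\sqrt x$ to get
$$\Gamma(z,a)\le(6\eta d)^{1/4}\,\big|t-|a-z_0|\big|^{-1/2}.$$
The average of this bound over $t\in(0,\eta/2)$ is at most $4(6d/\eta)^{1/4}\le48d/\eta$.

Summing over the zeros, we see that the average over $t$ of $\max_{|z-z_0|=t}(-\log|\Phi(z)|)$ is at most
$$-(48/\eta)\log|\Phi(0)|\le(96\log10)A/L<222A/L.$$
Some $t$ does at least as well as the average, and we take $r=2At$. □

Suppose that $m$ is analytic in the right half plane. For each $\lambda$ to which the lemma applies, take the first suitable $r$ in a fixed enumeration of the rationals, and let $\nu_\lambda$ be the uniform distribution on that circle. By continuity of $m$, such an $r$ exists and is a measurable function of $\lambda$. For every $\varphi$ analytic in the right half plane,
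$$\int\varphi\,d\nu_\lambda=\varphi(L+i\lambda). \tag{8}$$

**THEOREM 1.** *Let $l$ be a real Borel function that vanishes on $(-\infty,0)$, with $|l|\le A$. For every $0<L\le A$ and $\gamma\ge0$, equation (4) has a real Borel solution with*
$$|q(y)|\le A\exp\big(225A/L+(\gamma+L)y+L|y|/2\big),\qquad y\in\mathbb R. \tag{9}$$
*In particular, if $AT\ge1$, one of these solutions is bounded on $(-\infty,T]$ by $A\exp(227\sqrt{AT})$.*

**PROOF.** First let $\gamma=0$. Lemma 1 applies to $m=1+\hat l$ for every $\lambda$. Define
$$q^\circ(y)=\frac1{2\pi}\operatorname{Re}\int_{\mathbb R}\int e^{sy}\,\frac{\hat l(s)^2}{m(s)}\,d\nu_\lambda(s)\,d\lambda .$$
For $s$ in the support of $\nu_\lambda$, the mean value inequality on a disc of radius $L/4$ gives
$$|\hat l(s)|^2\le\frac{16}{\pi L^2}\int_{L/4}^{7L/4}\int_{|t-\lambda|\le3L/4}|\hat l(\sigma+it)|^2\,dt\,d\sigma .$$
By Plancherel's theorem, $\int|\hat l(\sigma+it)|^2dt\le\pi A^2/\sigma$. Hence $\iint|\hat l|^2d\nu_\lambda\,d\lambda\le(24\log7)A^2/L$. The integral defining $q^\circ$ thus converges absolutely, and
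$$|q^\circ(y)|\le8(A^2/L)\exp(222A/L+Ly+L|y|/2).$$
Convolution with $l$ multiplies $e^{sy}$ by $\hat l(s)$. By Fubini's theorem, (8) and Laplace inversion,
$$q^\circ(y)+l*q^\circ(y)=\frac1{2\pi}\operatorname{Re}\int e^{(L+i\lambda)y}\,\hat l(L+i\lambda)^2\,d\lambda=l*l(y).$$
So $q=q^\circ-l$ solves (4), and (9) follows because $A/L\ge1$.

For $\gamma>0$, solve the equation for $e^{-\gamma x}l(x)$ and multiply the solution by $e^{\gamma y}$. For the last assertion, take $\gamma=0$ and $L=(A/T)^{1/2}$. □

## 4. Asymptotic results

When $\rho=0$, the bound of Theorem 1 grows more slowly than every power of $n$. This is enough to make everything except the jump of $p_n$ negligible.

**THEOREM 2.** *Let $k\in\mathcal K(\omega)$ and $\rho=0$. Then*
$$\sup_{F\in\mathcal F(\tau)}E|\tilde F_n(x_0)-F(x_0)|=O(n^{-1/3}).$$
*If $F$ satisfies Condition 2 and has a derivative $f(x_0)>0$ at $x_0$, then (1) holds.*

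**PROOF.** Since $\rho=0$, we have $A_nT_n=o(\log^2n)$. By (9),
$$\|\bar q_n\|_\infty+\|\bar q_n\|_1\le A_n\big(1+T_n+2\sqrt{T_n}\big)\exp\big(227\sqrt{A_nT_n}\big)=n^{o(1)}. \tag{10}$$
Let $V_n=\kappa^{-1}(k+\bar q_n*k)$. Applying (5) to $k_n$ and using (6), we find $|V_n-\mathbf 1|\le(1+\|\bar q_n\|_1)A_n/n$ on $(-\infty,T_n]$. On the whole line, $|V_n|\le(1+\|\bar q_n\|_1)\|k\|_\infty/\kappa$. For $y\in I$, Condition 2 gives $P(y-X>T_n)\le1/n$. Consequently,
$$\sup_{y\in I}|V_n*dF(y)-F(y)|\le n^{-1+o(1)}. \tag{11}$$

Let $G$ and $G_n$ be the true and empirical distribution functions of the $Z_i$. From (7),
$$H_n(x)-H_n(x_0)=\int_{x_0}^xF(y)\,dy+\frac{(G_n-G)(x)-(G_n-G)(x_0)}{\kappa}+\int_{x_0}^xD_n(y)\,dy, \tag{12}$$
where $D_n=\kappa^{-1}(g+\bar q_n*dG_n)-F$. The mean of $D_n(y)$ is bounded by (11), and its variance by $\|\bar q_n\|_\infty^2/(n\kappa^2)$. So $ED_n(y)^2\le n^{-1+o(1)}$, uniformly in $y\in I$ and in $F$.

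Put $h=n^{-1/3}$. For $x_0+th\in I$ write
$$U_n(t)=n^{2/3}\big(H_n(x_0+th)-H_n(x_0)-F(x_0)th\big)=d_n(t)+W_n(t)+Q_n(t),$$
with the three terms coming from those of (12). The function $d_n$ is nonrandom, convex and nonnegative, and $d_n(0)=0$. By the Cauchy–Schwarz inequality,
$$\sup_t\frac{|Q_n(t)|}{1+|t|}\le n^{1/3}\Big(\int_I\frac{D_n(y)^2}{h+|y-x_0|}\,dy\Big)^{1/2},$$
and the right side has expectation at most $n^{-1/6+o(1)}$. Since $g\le\|k\|_\infty$, the maximal inequality for the empirical process indexed by intervals gives $E\sup_{|t|\le K}|W_n(t)|\le C\sqrt K$ [van der Vaart and Wellner (1996), Theorem 2.14.1]. Summing over dyadic $K$, we conclude that
$$\Xi_n=\sup_t\frac{|W_n(t)+Q_n(t)|}{1+|t|}$$
has expectation bounded uniformly in $n$ and $F$.

We use the switch relation for convex minorants. Let $J_n^+(v)$ and $J_n^-(v)$ be the infima of $U_n(t)-vt$ over $t>0$ and over $t\le0$. Then $n^{1/3}(\tilde F_n(x_0)-F(x_0))$ is less than $v$ if $J_n^+(v)<J_n^-(v)$, and at least $v$ if $J_n^+(v)>J_n^-(v)$.

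If $F\in\mathcal F(\tau)$, then $d_n(\pm1)\le1/2$. For $v>1/2+3\Xi_n$ we get
$$J_n^+(v)\le U_n(1)-v<-\Xi_n\le J_n^-(v).$$
Together with the symmetric argument, this gives $n^{1/3}|\tilde F_n(x_0)-F(x_0)|\le1/2+3\Xi_n$, which proves the first assertion.

Under the assumptions of the second, $g$ is continuous and positive at $x_0$. The local empirical process $W_n$ then converges in distribution to $\sigma W$, uniformly on compact sets, where $\sigma^2=g(x_0)/\kappa^2$ [van der Vaart and Wellner (1996), Example 3.2.14]. Also, $d_n(t)\to f(x_0)t^2/2$ locally uniformly. For $|t|\ge K\ge1$, convexity gives
$$U_n(t)-vt\ge|t|\big(\min\{d_n(K),d_n(-K)\}/K-|v|-2\Xi_n\big).$$
For large $K$ and then large $n$, the bracket is positive with probability close to one. Hence $J_n^\pm(v)$ converge jointly in distribution to the corresponding infima of $\sigma W(t)+f(x_0)t^2/2-vt$. This process almost surely has a unique minimizer, which by Brownian scaling is distributed as $v/f(x_0)+(2\sigma/f(x_0))^{2/3}\zeta$. As $\zeta$ has a symmetric continuous distribution,
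$$P\big(n^{1/3}(\tilde F_n(x_0)-F(x_0))<v\big)\to P\big((4\sigma^2f(x_0))^{1/3}\zeta<v\big).\qquad\square$$

**REMARK 1.** For a kernel that is Lipschitz on $[0,\infty)$ with $k(0)>0$, Theorem 2 covers every left tail of order $\exp(-c|x|^b)$ with $b>1/2$. This includes the normal, logistic and Laplace distributions. Nothing is required of the right tails of $F$ and $k$.

## 5. Lower bounds and other rates

To show that the condition $\rho=0$ is needed, we construct kernels whose transforms are extremely small near a sequence of frequencies $\Omega_j$. The building blocks are
$$B_0(s)=\frac{s-1}{s+1},\qquad B_N(s)=\Big(\frac{s}{s+1/N}\Big)^N\Big(\frac s{s+1}\Big)^4,\quad N\ge1.$$
The next two lemmas are proved in the Appendix.

**LEMMA 2.** *Let $N_j\ge0$ be integers, $A_j>0$ and $\Omega_j\to\infty$. Suppose that*
$$A_j\log\Omega_j=o(\Omega_j),\qquad\sum_j(1+A_j^{-2})(A_j/\Omega_j)^{1/2}<\infty, \tag{13}$$
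$$\sum_j\big(A_j\min\{\delta,1/\Omega_j\}\big)^{1/2}\le C\omega(\delta)^{1/2}\qquad\text{for all }\delta>0. \tag{14}$$
*Then there is a $k\in\mathcal K(\omega)$ with $1/3\le(1+x)^2k(x)\le3$ on $[0,\infty)$ such that, for all large $j$,*
$$|\hat k(s)|\le6\,\big|B_{N_j}\big((s-i\Omega_j)/A_j\big)\big|,\qquad\operatorname{Re}s\ge0. \tag{15}$$

With $\delta_j=1/\Omega_j$, we always have $\Lambda(\delta_j)\min\{\delta,\delta_j\}\le\omega(\delta)$. Hence (14) holds in each of the following situations.

(a) $A_j\le j^{-4}\Lambda(\delta_j)$.

(b) $A_j\le C\Lambda(\delta_j)$, and the ratios $\Lambda(\delta_j)/\Lambda(\delta_{j+1})$ and $\omega(\delta_{j+1})/\omega(\delta_j)$ are bounded by a constant less than one.

For (b), the terms with $\delta_j\ge\delta$ and those with $\delta_j<\delta$ are each dominated by a geometric series.

**LEMMA 3.** *In Lemma 2, suppose that $N_j=\lfloor\sqrt{A_jT_j}/4\rfloor\to\infty$ for some numbers $T_j>0$. Then for all large $j$ there is a continuous function $\varphi_j$, supported in $[x_0-T_j/2,\,x_0+T_j/2]$, with*
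$$|\varphi_j|\le1,\qquad\int\varphi_j=0,\qquad\int_{-\infty}^{x_0}\varphi_j=\frac1{2\Omega_j},\qquad\|k*\varphi_j\|_1\le C(1+T_j)e^{-\sqrt{A_jT_j}/9}.$$

We shall use Le Cam's two-point bound in the following form. Suppose that two values of $F(x_0)$ are at least $2d$ apart, and that the corresponding laws of the sample have total variation distance at most $1/2$. Then, for any estimator $S_n$, the two probabilities of $|S_n-F(x_0)|\ge d$ average at least $1/4$.

**THEOREM 3.** (i) *If $\rho=\infty$, there is a $k\in\mathcal K(\omega)$ with the following property. For every sequence of estimators $S_n$ there is a fixed $F\in\mathcal F(\tau)$, with a continuous density that is positive at $x_0$, such that for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}P\big(|S_n-F(x_0)|\ge n^{-\varepsilon}\big)\ge1/4.$$
(ii) *If $0<\rho<\infty$ and $\Lambda$ is unbounded, the same holds for any given $\varepsilon\in(0,1)$, with $k$ depending on $\varepsilon$.*

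**PROOF.** In case (i), put $K_j=j$ and $c_j=j^{-4}$. In case (ii), put $K_j=28/\varepsilon$ and $c_j=2K_j^2/\rho$. By (2), we can choose $u_1\ge1$ and $u_{j+1}\ge u_j+1$ with
$$c_j\Lambda(e^{-u_j})\tau(u_j)\ge K_j^2u_j^2.$$
Set
$$\Omega_j=e^{u_j},\qquad A_j=\min\{c_j\Lambda(e^{-u_j}),\ K_j^2u_j^2/\tau(1)\},\qquad T_j=K_j^2u_j^2/A_j.$$
Then $\tau(1)\le T_j\le\tau(u_j)$. The numbers $A_j$, $1/A_j$ and $T_j$ grow at most polynomially in $u_j$, so (13) holds. In case (i), (14) follows from (a). In case (ii), it follows from (b) if the $u_j$ are chosen to increase fast enough. Take $k$ and $\varphi_j$ from Lemmas 2 and 3, and discard the finitely many $j$ to which they do not apply.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$ and zero outside $[-1,1]$. Let $f_*\le1/2$ be a smooth density that is positive at $x_0$ and vanishes to the left of $x_0-\tau(1)$. For signs $\sigma_j=\pm1$, define
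$$f_\sigma(x)=(1-\mu)f_*(x)+\sum_j\eta_j\Big(\chi\Big(\frac{x-x_0}{T_j}\Big)+\sigma_j\varphi_j(x)\Big),\qquad\eta_j=\frac{e^{-u_j}}{8(1+T_j)},$$
where $\mu$ is the integral of the sum, which does not depend on $\sigma$. The $j$th term is nonnegative, and its supremum and integral are at most $e^{-u_j}/4$. So $f_\sigma$ is a continuous density bounded by $1$. Only terms with $u_j>u$ have mass to the left of $x_0-\tau(u)$, and this mass is at most $e^{-u}$. Thus $F_\sigma\in\mathcal F(\tau)$.

For large $j$, changing $\sigma_j$ moves $F_\sigma(x_0)$ by $\eta_j/\Omega_j\ge2e^{-3u_j}$, and moves $g$ by at most $e^{-K_ju_j/9}$ in $L_1$. Let $n_j=\lfloor e^{K_ju_j/9}\rfloor$, and let the signs be independent and symmetric. By the two-point bound, the average over $\sigma$ of
$$P_\sigma\big(|S_{n_j}-F_\sigma(x_0)|\ge e^{-3u_j}\big)$$
is at least $1/4$. By Fatou's lemma, there is a $\sigma$ for which the upper limit of these probabilities is at least $1/4$. Finally, $e^{-3u_j}\ge n_j^{-28/K_j}$ for large $j$. □

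In the half line case, $\rho>0$ forces $\Lambda$ to be unbounded. Theorems 2 and 3 therefore give a complete criterion.

**COROLLARY 1.** *In the half line case, $R_n(k)=O(n^{-1/3})$ for every $k\in\mathcal K(\omega)$ if and only if $\omega(\delta)=o(\delta\log^2(1/\delta))$ as $\delta\downarrow0$.*

We next find the rate that replaces the cube root for rougher kernels. Put $\Delta(A)=\inf\{\delta>0:\Lambda(\delta)\le A\}$.

**THEOREM 4.** *Consider the half line case.*

(i) *For every $k\in\mathcal K(\omega)$ and all large $n$, $R_n(k)\le C\max\{\Delta(c\log^2n),\,n^{-1/5}\}$.*

(ii) *Suppose that $\Lambda$ is unbounded and that $\delta^{-\varepsilon}\omega(\delta)$ is nondecreasing near zero for some $\varepsilon>0$. Then there is a $k\in\mathcal K(\omega)$ with $R_n(k)\ge c\,\Delta(C\log^2n)$ for all large $n$.*

*In particular, for $\omega(\delta)=\delta^\alpha$ with $0<\alpha<1$, we have $R_n(k)=O((\log n)^{-2/(1-\alpha)})$ for every $k\in\mathcal K(\omega)$, and this is the exact order for some $k$.*

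**PROOF.** (i) Let $m(s)=s\hat k(s)/\kappa$. Comparing $k$ with its linear interpolant of mesh $\delta$ gives
$$|m(s)-1|\le\frac{C_k\Lambda(\delta)}{\kappa}\,\frac{1+\delta|s|}{\operatorname{Re}s}.$$
Put $A=\max\{1,4C_k\Lambda(\delta)/\kappa\}$ and $L=\sqrt A$, and take $\delta$ so small that $4A\delta\le1$. Then $L\le\delta^{-1/2}$, and Lemma 1 applies for $|\lambda|\le2/\delta$.

Choose a probability density $K_0$ in the Schwartz class whose Fourier transform is supported in $[-1,1]$. Let $K(x)=\delta^{-1}K_0(x/\delta)e^{-Lx^2}$. Writing $K_0$ as a Fourier integral, we obtain
$$|\hat K(\sigma+i\lambda)|\le e^{\sigma^2/(4L)}\,P\big(|\lambda+\sqrt{2L}\,\xi|\le1/\delta\big), \tag{16}$$
where $\xi$ is standard normal. Define
$$\psi(y)=\frac1{2\pi\kappa}\operatorname{Re}\int_{|\lambda|\le2/\delta}\int e^{sy}\,\frac{\hat K(s)}{m(s)}\,d\nu_\lambda(s)\,d\lambda .$$
By Lemma 1 and (16), $|\psi|\le C\delta^{-1}e^{C\sqrt A}$ on $(-\infty,x_0]$. By (8),
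$$\psi*k(y)=\frac1{2\pi}\int_{|\lambda|\le2/\delta}e^{(L+i\lambda)y}\,\frac{\hat K(L+i\lambda)}{L+i\lambda}\,d\lambda .$$
The same integral over all $\lambda$ equals $\mathbf 1*K(y)$. For $y\le x_0$, (16) bounds the omitted part by
$$C\delta^{-1}\exp\big(Lx_0+L/4-1/(4L\delta^2)\big)=O(\delta).$$
Hence $n^{-1}\sum_i\psi(x_0-Z_i)$ has mean
$$\int K(x)F(x_0-x)\,dx+O(\delta)=F(x_0)+O(\delta+L\delta^2),$$
and we conclude that
$$R_n(k)\le C\delta+Cn^{-1/2}\delta^{-1}\exp\big(C\sqrt{\Lambda(\delta)}\big).$$
Now take $\delta=\max\{\Delta(c\log^2n),n^{-1/5}\}$ with $c$ small.

(ii) For large $j$, put $A_j=4^j$, $\delta_j=\Delta(4^j)$, $\Omega_j=1/\delta_j$ and $T_j=x_0$. Then $\Lambda(\delta_j)=4^j$, so $\delta_{j+1}\le\delta_j/4$ and $\omega(\delta_{j+1})\le4^{-\varepsilon}\omega(\delta_j)$. Thus (b) holds. Since $A_j/\Omega_j=\omega(\delta_j)\le C\delta_j^\varepsilon$, so does (13). Take $k$ and $\varphi_j$ from Lemmas 2 and 3.

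With $\eta=1/(2+2x_0)$, the two densities $\eta(1_{[0,1/\eta]}\pm\varphi_j)$ define members of $\mathcal F(\tau)$ whose values at $x_0$ differ by $\eta\delta_j$. The corresponding densities $g$ differ by at most $C\exp(-2^j\sqrt{x_0}/9)$ in $L_1$. The first $j$ for which this bound is at most $1/n$ satisfies $4^j\le C\log^2n$. The two-point bound gives $R_n(k)\ge\eta\delta_j/8$.

For the last assertion, note that $\Delta(A)=A^{-1/(1-\alpha)}$. □

**REMARK 2.** No Hölder condition of order less than one on $k$ can therefore replace the condition that EJZ impose on $p$. On the other hand, $\Delta(A)=o(1/A)$ for every $\omega$. So in the half line case, every kernel that is uniformly continuous on $[0,\infty)$ with $k(0)>0$ has $R_n(k)=o(\log^{-2}n)$.

In back calculation, events after the present time $M$ have not yet been seen. Let $R_n^M(k)$ be the minimax risk in the half line case when only the variables $\min(Z_i,M)$ are observed, where $M>x_0$. The estimator of EJZ is a function of such data. The threshold now drops by one logarithm, unless $x_0$ lies in the first third of the observation period.

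**THEOREM 5.** *Let $\theta=(M-x_0)/(2M)$.*

(i) *If $\Lambda(\delta)=o(\log(1/\delta))$, then $R_n^M(k)=O(n^{-1/3})$ for every $k\in\mathcal K(\omega)$.*

(ii) *If $\Lambda(\delta)=o(\log^2(1/\delta))$, then $R_n^M(k)\le Cn^{-1/3}+n^{-\theta+o(1)}$ for every $k\in\mathcal K(\omega)$. This is $O(n^{-1/3})$ when $x_0<M/3$.*

(iii) *If $\limsup_{\delta\downarrow0}\Lambda(\delta)/\log(1/\delta)=\infty$, there is a $k\in\mathcal K(\omega)$, not depending on $x_0$ or $M$, such that $R_n^M(k)\ge n^{-\theta-o(1)}$ along a subsequence. This excludes the cube root rate when $x_0>M/3$.*

**PROOF.** (i) In (7), take $I\subset(0,M)$ and use the solution of (4) that vanishes on $(-\infty,0)$. Its Neumann series is bounded by $A_ne^{A_ny}$. Since $A_n=o(\log n)$, the norms in (10) are still at most $n^{o(1)}$, and the proof of Theorem 2 applies. Only observations below $M$ enter the estimator.

(ii) Apply Theorem 1 to $l_n$ with $L=\sqrt{A_n}$ and $\gamma=(\log n)/(2M)$. Then $|q(y)|\le n^{o(1)}e^{\gamma y}$ for $y\le M$. With $p=\kappa^{-1}(\mathbf 1+\mathbf 1*q)$ and $h=n^{-1/3}$, use
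$$S_n=\frac1{nh}\sum_{i=1}^n\big(p(x_0+h-Z_i)-p(x_0-Z_i)\big)1_{\{Z_i<M\}}.$$
Removing the indicators changes $S_n$ by at most $n^{o(1)}e^{\gamma(x_0-M)}=n^{-\theta+o(1)}$. After their removal, (12) applies with $x=x_0+h$. Its first two terms contribute an error $O(n^{-1/3})$. Since $X\ge0$, only values of $q$ on $(-\infty,x_0+h]$ are involved in the third, and the argument used for Theorem 2 gives
$$ED_n(y)^2\le n^{-1+o(1)}e^{2\gamma x_0}=n^{-2\theta+o(1)},\qquad x_0\le y\le x_0+h.$$

(iii) Choose $u_j\ge j$ with $\Lambda(e^{-u_j})\ge j^5u_j$. Apply Lemma 2, by way of (a), with $N_j=0$, $A_j=ju_j$ and $\Omega_j=e^{u_j}$. Then $\hat k$ vanishes at $s_j=A_j+i\Omega_j$ for large $j$. Put
$$\psi(x)=e^{-A_jM}\operatorname{Re}(e^{i\phi+s_jx}),$$
with the phase $\phi$ chosen so that $\int_{-\infty}^{x_0}\psi=e^{-A_j(M-x_0)}/|s_j|$. We have $k*\psi=0$. Hence $\varphi=\psi1_{[0,M]}$ satisfies, for large $j$,
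$$|\varphi|\le1,\qquad\sup_{[0,M]}|k*\varphi|\le e^{-A_jM},\qquad\int_0^{x_0}\varphi\ge\frac{e^{-A_j(M-x_0)}}{4\Omega_j}.$$
Let $F_\pm$ have an atom of size $\eta$ at zero, density $\eta(1\pm\varphi)$ on $(0,M)$, and the remaining mass at $M+1$. For a small fixed $\eta$, both belong to $\mathcal F(\tau)$.

The two laws of $\min(Z,M)$ have densities bounded away from zero on $[0,M)$, and atoms of size at least $1/2$ at $M$. Their chi-square divergence is therefore at most $Ce^{-2A_jM}$. For $n=\lfloor ce^{2A_jM}\rfloor$, the two-point bound yields
$$R_n^M(k)\ge c\,e^{-A_j(M-x_0)-u_j}=n^{-\theta-o(1)}.\qquad\square$$

**REMARK 3.** For the kernel in (iii), equation (3) has no solution that vanishes on $(-\infty,0)$ and is bounded on some interval $[0,M]$, $M>0$. Otherwise a difference quotient with step $n^{-1/4}$ would give $R_n^M(k)=O(n^{-1/4})$ at $x_0=3M/4$, where $\theta=1/8$. Taking $\omega(\delta)=\delta\log^{3/2}(1/\delta)$ near zero, we get a kernel for which the construction of EJZ is unavailable, although (1) holds for the two-sided estimator.

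The dichotomy is not special to cube roots. It also governs the rates of Fan (1991) for smooth $F$ and its derivatives, when the jump occurs in a derivative of the kernel.

**THEOREM 6.** *Let $r\ge0$ and $0\le d<\beta$ be integers. Consider bounded densities $k$ that are the $r$-fold integral from zero of a bounded function $k^{(r)}$ satisfying Condition 1. Consider the minimax risk for $F^{(d)}(x_0)$ over the $\beta$ times differentiable $F\in\mathcal F(\tau)$ with $|F^{(\beta)}|\le1$.*

*If $\rho=0$, this risk is $O(n^{-(\beta-d)/(2\beta+2r+1)})$ for every such $k$. If $\rho=\infty$, there is such a $k$ for which it is not $O(n^{-\varepsilon})$ for any $\varepsilon>0$.*

**PROOF.** Let $\rho=0$, and construct $\kappa$, $\bar q_n$ and $V_n$ from $k^{(r)}$. The bounds (10) and (11) remain valid, since their proofs used only that the kernel is bounded and satisfies Condition 1. Let $\psi$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,\beta$. Put $\psi_h=h^{-1}\psi(\cdot/h)$ and use the estimator
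$$\kappa^{-1}\big(\psi_h^{(r+d)}+\psi_h^{(r+d)}*\bar q_n\big)*dG_n(x_0).$$
Moving $r$ derivatives onto $k$ shows that its mean is
$$\psi_h^{(d)}*V_n*dF(x_0)=F^{(d)}(x_0)+O(h^{\beta-d})+O(h^{-d}n^{-1+o(1)}).$$
Its standard deviation is at most $Cn^{-1/2}h^{-r-d}(h^{-1/2}+n^{o(1)})$. Take $h=n^{-1/(2\beta+2r+1)}$.

Let $\rho=\infty$, and let $k$ be the kernel of Theorem 3(i). Write $\gamma_j$ for the $j$-fold convolution of the standard exponential distribution. The $r$th derivative of $k*\gamma_r$ is
$$k+\sum_{j=1}^r(-1)^j\binom rj\,k*\gamma_j.$$
The terms of the sum are bounded, Lipschitz and zero at zero, so $k*\gamma_r$ is an admissible kernel. Convolution with $\gamma_r$ preserves the $L_1$ bound of Lemma 3.

Now repeat the proof of Theorem 3(i), with $\eta_j$ replaced by $\Omega_j^{-\beta}\eta_j$, with $|f_*^{(\beta-1)}|\le1/2$, and with the functions $\varphi_{j,d}$ defined at the end of the Appendix. After finitely many terms are discarded, $|F_\sigma^{(\beta)}|\le1$. Changing $\sigma_j$ moves $F_\sigma^{(d)}(x_0)$ by at least $2e^{-(\beta+3)u_j}=n_j^{-o(1)}$. □

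## 6. Discussion

At a polynomial level of accuracy, the kernel acts as a Lipschitz function with constant $A\approx\Lambda(1/n)$, and $F$ acts as if its support began at distance $T\approx\tau(\log n)$ from $x_0$. By Theorem 1 and Lemma 3, the worst amplification of sampling error is exponential in $\sqrt{AT}$. The quantity $\rho$ compares this exponent with $\log n$. One-sided inversion can be exponential in $AT$, which explains the lower threshold in Theorem 5. That threshold resembles the log-Lipschitz condition for hyperbolic equations of Colombini, De Giorgi and Spagnolo (1979).

The lower bounds concern the worst kernel in a class. The kernels we construct oscillate, and a particular rough kernel may behave much better. We have not settled the case of bounded $\Lambda$ with $0<\rho<\infty$, which includes Lipschitz kernels with $b=1/2$. Nor does Theorem 5 settle $x_0=M/3$ or exactly log-Lipschitz moduli. The numerical constants have not been optimized, and the estimator uses the tail bound $\tau$ through $T_n$. It would be interesting to know whether the maximum likelihood estimator satisfies (1) throughout the range $\rho=0$.

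## APPENDIX

**PROOF OF LEMMA 2.** On $\operatorname{Re}s\ge0$ we have $|B_N|\le1$ and, with an absolute constant,
$$|(1-B_N)^{(r)}(s)|\le\frac C{1+|s|},\qquad r=0,1,2. \tag{17}$$
This is clear for $N=0$. For $N\ge1$, the factor $b(s)=(s/(s+1/N))^N$ has logarithmic derivative $1/(s(s+1/N))$, and
$$|b|\le1,\qquad|1-b|\le|s|^{-1},\qquad|b'|\le|s|^{-2},\qquad|b''|\le|s|^{-4}+2|s|^{-3}.$$
This gives (17) for $|s|\ge1$. For $|s|\le1$, the fourth order zero of the other factor absorbs the negative powers.

Let $j$ run from $j_0$ to $J$, with $j_0$ to be chosen large, and put
$$\Pi_J(s)=\prod_jB_{N_j}\Big(\frac{s-i\Omega_j}{A_j}\Big)B_{N_j}\Big(\frac{s+i\Omega_j}{A_j}\Big),\qquad\hat\beta_J(s)=\frac{(1-\Pi_J(s))^2}{1+s}.$$
The rational function $\hat\beta_J$ has real coefficients, has its poles in the open left half plane and is $O(|s|^{-3})$. It is therefore the Laplace transform of a real continuous function $\beta_J$ that vanishes on $(-\infty,0]$.

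Define
$$\Theta_j(\lambda)=\sum_\pm\Big(1+\frac{|\lambda\pm\Omega_j|}{A_j}\Big)^{-1},\qquad\Theta=\sum_{j\ge j_0}(1+A_j^{-2})\Theta_j.$$
At $s=i\lambda$, (17) and the product rule give
$$|1-\Pi_J|\le\min\Big\{2,\,C\sum_j\Theta_j\Big\},\qquad|\Pi_J'|\le C\Theta,\qquad|\Pi_J''|\le C(\Theta+\Theta^2).$$
Hence $|\hat\beta_J|+|\hat\beta_J''|\le C\Theta^2/(1+|\lambda|)$.

We have $\int\Theta_j^2\le8A_j$, and $\Theta_j\le4A_j/\Omega_j$ for $|\lambda|\le\Omega_j/2$. With the first part of (13), this shows that
$$\int\Theta_j(\lambda)^2\min\Big\{\delta,\frac1{1+|\lambda|}\Big\}\,d\lambda\le CA_j\min\{\delta,1/\Omega_j\},\qquad\delta>0.$$
Fourier inversion and Minkowski's inequality now yield
$$(1+x^2)|\beta_J(x)|\le C\Big(\sum_{j\ge j_0}(1+A_j^{-2})(A_j/\Omega_j)^{1/2}\Big)^2,$$
$$|\beta_J(x+\delta)-\beta_J(x)|\le C\Big(\sum_j\big(A_j\min\{\delta,1/\Omega_j\}\big)^{1/2}\Big)^2\le C\omega(\delta).$$
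Since $\Theta^2/(1+|\lambda|)$ is integrable, $\Pi_J(i\lambda)$ converges almost everywhere as $J\to\infty$. By dominated convergence, $\beta_J$ converges uniformly.

Let $k_*(x)=(1+x)^{-2}\mathbf 1(x)$, and let $k_*'$ be its derivative away from zero. Choose $j_0$ so large that $|\beta_J|\le k_*/18$ for all $J$, and set
$$k_J=k_*-\beta_J-(k_*+k_*')*\beta_J.$$
Because $|k_*+k_*'|\le k_*$ and $k_**k_*\le8k_*$, we have $|k_J-k_*|\le k_*/2$. Also $k_J(0)=1$, and $k_J$ has modulus of continuity at most $C\omega$ on $[0,\infty)$, uniformly in $J$. Finally,
$$\hat k_J=\hat k_*\big(1-(1+s)\hat\beta_J\big)=\hat k_*\,\Pi_J(2-\Pi_J),$$
so $|\hat k_J|\le3|\Pi_J|$ on $\operatorname{Re}s\ge0$. The functions $k_J$ converge uniformly and in $L_1$. Their limit, divided by its integral, which lies in $[1/2,3/2]$, has all the stated properties. □

**PROOF OF LEMMA 3.** Drop the index $j$, and assume $N\ge3$ and $A\le\Omega$. Let $w$ be the $N$-fold convolution of the uniform density on $[-T/(2N),T/(2N)]$, multiplied by the constant that makes $w(0)=\max w=1$. Then $\int w\le T$, and
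$$|\hat w(i\lambda)|\le T\min\Big\{1,\Big(\frac{2N}{T|\lambda|}\Big)^N\Big\},\qquad\|w^{(r)}\|_\infty\le N(2N/T)^r,\quad r\le N-2. \tag{18}$$
Put $v(x)=w(x-x_0)e^{i\Omega(x-x_0)}$. Since $\|w'\|_\infty\le2N^2/T\le\Omega$, we have $|v'|\le2\Omega$. So $\varphi=\operatorname{Re}v'/(2\Omega)$ has the required support and the first three properties.

Let $\lambda_0=2eN/T$, which is at most $\Omega$. For $|\lambda|\le\lambda_0$, (15) and $16N^2\le AT$ give
$$|\hat k(i\Omega+i\lambda)|\le6(N\lambda_0/A)^N\le6e^{-N}.$$
For $|\lambda|>\lambda_0$, we use $|\hat k|\le1$ and $|\hat w(i\lambda)|\le Te^{-N}(\lambda_0/|\lambda|)^N$. It follows that
$$\|k*v'\|_\infty\le\frac1{2\pi}\int|\Omega+\lambda|\,|\hat k(i\Omega+i\lambda)|\,|\hat w(i\lambda)|\,d\lambda\le C\Omega Ne^{-N}.$$
The mass of $k$ beyond $R$ is at most $3/R$. Therefore
$$\|k*v'\|_1\le C\Omega Ne^{-N}(T+R)+6\Omega T/R.$$
Taking $R=e^{N/2}$ gives $\|k*v'\|_1\le C\Omega(1+T)e^{-\sqrt{AT}/9}$, which proves the lemma. □

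For Theorem 6, put $\varphi_{j,d}=\operatorname{Re}(i^{-d}v')/(2\Omega)$. This function has integral zero and satisfies the same support condition and the same two upper bounds as $\varphi_j$. With the parameters of Theorem 3(i), (18) shows that each fixed derivative of $w$ is bounded by a power of $\log\Omega$. Hence, for large $j$, the primitive $\operatorname{Re}(i^{-d}v)/(2\Omega)$ has $\beta$th derivative bounded by $\Omega^{\beta-1}$, and its $d$th derivative at $x_0$ equals $(1/2+o(1))\Omega^{d-1}$.
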